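# How Much Do Large Singular Values Help in Matrix Completion? Minimax Rates with a Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far large singular values can speed up the completion of a bounded matrix. Consider $m_1\times m_2$ matrices with entries bounded by $\alpha$, with $r_1$ singular values of size at least $\nu$, and with at most $r_2$ further nonzero singular values. We observe $n$ uniformly sampled entries with Gaussian noise of level $\sigma\ge0$. For $\nu$ between the spectral noise level and a constant fraction of $\alpha\sqrt{m_1m_2/(r_1+r_2)}$, we prove that the minimax mean squared error is at least of order

$$\frac Mn\Big[\sigma^2(r_1+r_2)+\alpha^2r_2+\alpha^2r_1e^{-t}\Big],\qquad t=\frac{n\nu^2}{\alpha^2Mm_1m_2},\quad M=\max\{m_1,m_2\}.$$

For any fixed $\varepsilon>0$, we construct an estimator that attains this bound with $(1-\varepsilon)t$ in place of $t$. It is computed by convex programs and singular value decompositions, and it does not know $r_1$, $r_2$ or $\nu$. The bounds contain no logarithm of the dimension and allow a bounded number of observations per row.

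## 1 Introduction

Matrix completion asks for a low-rank matrix given a random sample of its entries. Its theory has two branches, which give different kinds of guarantees.

The first branch assumes only that the entries are bounded by $\alpha$. It gives mean squared error of order $\max\{\alpha,\sigma\}^2rM/n$ for rank $r$. Early bounds had an extra logarithm (Koltchinskii et al., 2011; Negahban and Wainwright, 2012), which was later removed (Klopp, 2015; Liu and Weng, 2024). This error does not vanish with the noise. The second branch assumes incoherent singular vectors and at least order $rM\log M$ observations. It gives exact recovery (Candès and Tao, 2010; Hariri, 2026; Yan et al., 2026), or an error proportional to the noise (Chen et al., 2020).

Gui and Gu (2015) proposed that large singular values lead to faster rates within the first branch. They split the spectrum into $r_1$ values above a threshold $\nu$ and $r_2$ values below it. For least squares with a nonconvex spectral penalty, their Corollary 3.6 states a mean squared error of order

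$$\max\{\alpha,\sigma\}^2\,\frac{(r_1^2+r_2M)\log M}{n}.\tag{1.1}$$

This raises the question of what a large singular value is worth to the best possible estimator.

In this paper we answer that question. A large singular value saves nothing in the noise term, so no estimator attains (1.1) in general. It does reduce the term $\alpha^2M/n$ caused by missing entries, and the reduction is by the factor $e^{-(1+o(1))t}$. The lower bound comes from an explicit family of matrices. Most of the work lies in showing that its exponent, including the constant $1$, is attained for every rank and sample size. As a consequence, we locate the signal strength at which the rate of the first branch turns into that of the second. To our knowledge, neither the minimax rate nor its exponent was known for this class.

Section 2 describes the model and the estimator. Section 3 states the results and compares them with earlier work, and Section 4 concludes. The proofs are in the appendices.

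**Notation.** Let $m=\min\{m_1,m_2\}$ and $M=\max\{m_1,m_2\}$. The singular values of $A$ are $\gamma_1(A)\ge\dots\ge\gamma_m(A)$. Its spectral norm, Frobenius norm and largest absolute entry are $\|A\|_2$, $\|A\|_F$ and $\|A\|_\infty$. The matrix $\mathcal H_\mu(A)$ is obtained by setting the singular values below $\mu$ to zero. Euclidean projection onto a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$. The positive constants $c,C$ are universal, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. Their values may change between lines.

## 2 Matrix Completion with Large Singular Values

### 2.1 The Observation Model

The unknown matrix $\Theta^*\in\mathbb R^{m_1\times m_2}$ satisfies $\|\Theta^*\|_\infty\le\alpha$. We observe

$$y_i=\langle X_i,\Theta^*\rangle+\xi_i,\qquad i=1,\dots,n,\tag{2.1}$$

where the $X_i$ are uniform on the matrix units $\mathbf e_j\mathbf e_k^\top$, the $\xi_i$ are $N(0,\sigma^2)$, and all these variables are independent. We assume $n\le m_1m_2$ throughout. Write $\gamma_i^*=\gamma_i(\Theta^*)$ and

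$$p=\frac n{m_1m_2},\qquad \lambda_0^2=\frac{\max\{\alpha,\sigma\}^2M}{p},\qquad t(\nu)=\frac{p\nu^2}{\alpha^2M}.$$

We call $\lambda_0$ the spectral noise level.

### 2.2 Examples

**Example 2.1** (Large and Small Singular Values). For $r_1\ge1$, $r_2\ge0$ and $r=r_1+r_2$, let

$$\mathcal M(r_1,r_2,\nu)=\{\Theta:\ \|\Theta\|_\infty\le\alpha,\ \operatorname{rank}(\Theta)\le r,\ \gamma_{r_1}(\Theta)\ge\nu\}.$$

Its minimax risk, over all estimators including randomized ones, is

$$\mathcal R(r_1,r_2,\nu)=\inf_{\widehat\Theta}\sup_{\Theta^*\in\mathcal M(r_1,r_2,\nu)}\frac{\mathbb E\|\widehat\Theta-\Theta^*\|_F^2}{m_1m_2}.$$

**Example 2.2** (Only Large Singular Values). The case $r_2=0$ includes the usual incoherent model. An $M\times M$ matrix of rank $r$, incoherence $\mu_{\rm c}$ and condition number $\kappa$ lies in $\mathcal M(r,0,\nu)$ with $\nu=\gamma_r^*$ and $\alpha=\mu_{\rm c}r\gamma_1^*/M$. For these values, $t(\nu)=n/(\kappa^2\mu_{\rm c}^2r^2M)$.

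### 2.3 The Proposed Estimator

The estimator refines a pilot estimate by ridge-regularized Gauss–Newton steps, each on fresh data. Fix $\varepsilon\in(0,1)$ and set

$$\eta=\frac{\varepsilon}{16},\quad s=\frac{17}{\eta^4},\quad \tau=\eta e^{-(1-6\eta)s},\quad \rho=e^{-(1-7\eta)s},\quad \Lambda=1+\frac{8s}{\tau^2},\quad K_2^2=\frac{64\Lambda}{\eta^4\rho}.$$

Let $K_1\ge1$ be the constant in Lemma B.1. All these constants depend only on $\varepsilon$. Put $\lambda=K_1\lambda_0$ and $\mu_0=K_2\lambda$.

**Splitting the sample.** Assign to the observations the successive arrival times of an independent Poisson process of rate $m_1m_2$. Only the time interval $[0,(1-\eta)p]$ will be used. If the $n$th arrival falls in this interval, return $0$.

**Pilot.** Use the window $[0,\eta p]$ and let $q=1-e^{-\eta p}$. Let $Y$ contain the first observation of each entry seen in this window, and zeros elsewhere. Define $\|W\|_\circ=\max\langle W,AB^\top\rangle$, where $A$ and $B$ have $m_1+m_2$ columns, Frobenius norms at most $1$, and rows of squared norm at most $q$. Compute

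$$\widetilde\Theta\in\operatorname*{argmin}_{\|\Theta\|_\infty\le\alpha}\|Y-q\Theta\|_\circ,$$

$$\mathcal K=\{\Theta:\|\Theta\|_\infty\le\alpha,\ \|\Theta-\widetilde\Theta\|_2\le\lambda\},\qquad \Theta_{\rm init}=\Pi_{\mathcal K}\big(\mathcal H_{2\lambda}(\widetilde\Theta)\big).$$

If $\sigma>\alpha$, return $\Theta_{\rm init}$.

**A step at level $\mu$.** Given $\Theta\in\mathcal K$, let $U,V$ be the singular vector matrices in a compact SVD of $\mathcal H_\mu(\Theta)$. Put $\ell=\alpha^2M/\mu^2$. With the observations in the next unused window of length $s\ell$, compute

$$(\widehat A,\widehat B)=\operatorname*{argmin}_{A,B}\ \sum_i\big(y_i-\langle X_i,\mathcal H_\mu(\Theta)+AV^\top+UB^\top\rangle\big)^2+\tau\ell\big(\|A\|_F^2+\|B\|_F^2\big).\tag{2.2}$$

Replace $\Theta$ by $\Theta^+=\Pi_{\mathcal K}\big(\mathcal H_\mu(\Theta)+\widehat AV^\top+U\widehat B^\top\big)$.

**Choice of levels.** Let $\tilde r=\#\{i:\gamma_i(\widetilde\Theta)\ge2\mu_0\}$ and $J_0=0$. For $1\le k\le\tilde r$, let

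$$\nu_k=(1-2\eta)\gamma_k(\widetilde\Theta),\qquad J_k=\lfloor(1-3\eta)\,t(\nu_k)/s\rfloor.$$

Choose $\hat k\in\{0,\dots,\tilde r\}$ to maximize $k(1-\rho^{J_k})$. Starting from $\Theta_{\rm init}$, take $J_{\hat k}$ steps at the levels

$$\mu_j=\min\{2^j\mu_0,\nu_{\hat k}\},\qquad\text{in the order } j=J_{\hat k}-1,\dots,1,0.$$

The result is $\widehat\Theta$.

The pilot and the projections are semidefinite programs, which we regard as solved exactly. There are at most $m$ steps. When $\sigma\le\alpha$, the procedure does not use the value of $\sigma$.

## 3 Main Theory

The lower bound uses one assumption. The upper bound does not need it.

**Assumption 3.1.** $\lambda_0^2\le\nu^2\le\alpha^2m_1m_2/(8r)$.

The first inequality places the large singular values above the spectral noise level. The second is, up to the factor $8$, necessary for a bounded matrix to have $r$ singular values of size $\nu$.

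### 3.1 General Lower and Upper Bounds

**Theorem 3.2** (Lower Bound). Under Assumption 3.1,

$$\mathcal R(r_1,r_2,\nu)\ge c\,\frac Mn\Big[\sigma^2r+\alpha^2r_2+\alpha^2r_1e^{-t(\nu)}\Big].$$

Moreover, for every estimator there is a $\Theta^*\in\mathcal M(r_1,r_2,\nu)$ such that $\|\widehat\Theta-\Theta^*\|_F^2/(m_1m_2)\ge c\sigma^2r_1M/n$ with probability at least $c$.

The exponent has a simple meaning. A singular value $\nu$ can be produced by $\nu^2/(\alpha^2M)$ copies of one column with entries $\pm\alpha$. In a given row, all the copies go unobserved with probability about $e^{-t(\nu)}$. This is the missed-row obstruction of Candès and Tao (2010). Keshavan et al. (2008, Proposition IV.1) gave a related exponential lower bound for random matrices of fixed rank.

Our main theorem shows that no other obstruction has a smaller exponent.

**Theorem 3.3** (Oracle Inequality). For every $\varepsilon\in(0,1)$ and every $\Theta^*$ with $\|\Theta^*\|_\infty\le\alpha$, of any rank, the estimator of Section 2.3 satisfies

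$$\mathbb E\|\widehat\Theta-\Theta^*\|_F^2\le C_\varepsilon\min_{1\le k\le m}\bigg\{\underbrace{\frac{kM}{p}\Big(\sigma^2+\alpha^2e^{-(1-\varepsilon)t(\gamma_k^*)}\Big)}_{\text{large singular values}}+\underbrace{\sum_{i>k}\min\{\gamma_i^{*2},\lambda_0^2\}}_{\text{small singular values}}\bigg\}.\tag{3.1}$$

No gap between $\gamma_k^*$ and $\gamma_{k+1}^*$ is required.

The main difficulty is the constant in the exponent. An observed entry involves an unknown row factor and an unknown column factor, each with leverage up to $\ell$. An analysis based on their total leverage $2\ell$ loses half of the exponent. Lemma B.3 shows that the two factors are rarely uncertain at the same time, which restores the other half.

The proof uses several known ideas. Fresh batches are used as in the golfing scheme of Gross (2011), and Gauss–Newton steps as in Zilber and Nadler (2022). The moving resolvent in Lemma B.3 is inspired by the barrier method of Batson et al. (2012). The pilot combines Grothendieck's inequality, applied to sparse graphs by Guédon and Vershynin (2016), with a dyadic decomposition in the style of Feige and Ofek (2005).

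### 3.2 Results for Specific Examples

#### 3.2.1 Large and Small Singular Values

**Corollary 3.4.** Under Assumption 3.1, with $t=t(\nu)$, for every $\varepsilon\in(0,1)$,

$$c\,\frac Mn\Big[\sigma^2r+\alpha^2r_2+\alpha^2r_1e^{-t}\Big]\le\mathcal R(r_1,r_2,\nu)\le C_\varepsilon\frac Mn\Big[\sigma^2r+\alpha^2r_2+\alpha^2r_1e^{-(1-\varepsilon)t}\Big].$$

**Remark 3.5.** The rate $\max\{\alpha,\sigma\}^2rM/n$ of Klopp (2015) and Liu and Weng (2024) can therefore be improved by an unbounded factor exactly when $\sigma/\alpha\to0$, $r_2/r\to0$ and $t\to\infty$.

**Remark 3.6.** Take $m_1=m_2$, $\sigma=\alpha$, $r_1=1$, $r_2=0$ and $n\ge CM\log M$. Let $\nu^2\asymp\lambda_0^2\log M$, which is the threshold given by the SCAD tuning of Gui and Gu (2015). Theorem 3.2 forces an error of order $\sigma^2M/n$ with constant probability, whereas (1.1) is $\sigma^2\log M/n$. So (1.1) cannot hold with high probability uniformly over this class.

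Their corollary is stated under a cone condition that their Lemma B.2 is meant to supply. Both that lemma and their display (B.5) treat two projections as summing to the identity, which omits the directions that rotate the singular spaces. The noise cost of these directions is familiar from the oracle calculation of Candès and Plan (2010). Corollary 3.4 shows that their idea of a gain from large singular values is correct for the missing-entry term.

#### 3.2.2 Only Large Singular Values

**Corollary 3.7.** Let $r_2=0$, let Assumption 3.1 hold, and write $t=t(\nu)$.

(i) Suppose $0<\sigma\le\alpha$ and $\varepsilon\in(0,1)$. If $t\ge\frac2{1-\varepsilon}\log(\alpha/\sigma)$, then $\mathcal R\le C_\varepsilon\sigma^2rM/n$. If $t\le2(1-\varepsilon)\log(\alpha/\sigma)$, then $\mathcal R\ge c(\alpha/\sigma)^{2\varepsilon}\sigma^2rM/n$.

(ii) Suppose $\sigma=0$. Then $m_1m_2\mathcal R=r\nu^2e^{-(1+o(1))t}$ as $t\to\infty$, uniformly in all other parameters.

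**Remark 3.8.** As $\alpha/\sigma\to\infty$, the risk becomes proportional to the noise at

$$\nu^2=(2+o(1))\,\frac{\alpha^2M}{p}\log\frac\alpha\sigma .$$

This threshold has no factor $\log M$. The noise-proportional bounds of Chen et al. (2020) need a number of observations per row that is polylogarithmic in $M$ and quadratic in $r$. The order-optimal exact recovery theorems of Hariri (2026) and Yan et al. (2026), applied to this class, cover $\sigma=0$ and $t\ge C\log M$. Corollary 3.7 also covers smaller $t$, where exact recovery can be impossible.

**Remark 3.9.** The closest result we know in that sparse regime is due to Gamarnik et al. (2017). In the noiseless setting of Example 2.2, they reach relative error $\delta$ from

$$O\big((\kappa^2\mu_{\rm c}^2r^4+\mu_{\rm c}r\log(1/\delta))\,M\log(1/\delta)\big)$$

entries sampled along random regular graphs. They conjecture the same bound for their algorithm under uniform sampling. Given $\alpha$, our estimator needs $O(\kappa^2\mu_{\rm c}^2r^2M\log(1/\delta))$ uniformly sampled entries. Their algorithm runs in linear time and has a high-probability guarantee, while ours is slower and its guarantee is in mean square.

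## 4 Conclusions

In bounded matrix completion, a small singular value costs order $(\sigma^2+\alpha^2)M/n$ in the worst case. A large one costs order $(\sigma^2+\alpha^2e^{-(1+o(1))t})M/n$. One adaptive estimator attains both costs.

Our constant $C_\varepsilon$ is very large, and the estimator is not proposed as a practical method. We have not determined whether $\varepsilon$ can be removed from the exponent, or whether SCAD-penalized least squares attains the same rate.

## A Background

Let $U\in\mathbb R^{m_1\times d}$ and $V\in\mathbb R^{m_2\times d}$ have orthonormal columns, with rows $u_i^\top$ and $v_j^\top$. On the Euclidean space $\mathbb R^{m_1\times d}\times\mathbb R^{m_2\times d}$, with norm $\|\cdot\|$, define

$$\mathcal L(A,B)=AV^\top+UB^\top.$$

Its range is the tangent space $T$, and $\Pi_{T^\perp}(W)=(I-UU^\top)W(I-VV^\top)$. Since $\mathcal L\mathcal L^*W=WVV^\top+UU^\top W$, the nonzero eigenvalues of $\mathcal L\mathcal L^*$ lie in $\{1,2\}$. Hence

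$$\|\mathcal LZ\|_F^2\le2\|Z\|^2\ \text{ for all }Z,\qquad \|\mathcal LZ\|_F^2\ge\|Z\|^2\ \text{ for }Z\in\operatorname{range}(\mathcal L^*).\tag{A.1}$$

For an entry $e=(i,j)$, put

$$z_e=\mathcal L^*(\mathbf e_i\mathbf e_j^\top)=z_e'+z_e'',\qquad z_e'=(\mathbf e_iv_j^\top,0),\quad z_e''=(0,\mathbf e_ju_i^\top).$$

We use Weyl's inequality $|\gamma_i(A)-\gamma_i(B)|\le\|A-B\|_2$ and the following standard facts.

**(F1) Poisson calculus** (Last and Penrose, 2017, Chapters 18–19). Let $F$ be a bounded vector-valued function of finitely many independent Poisson$(w)$ counts $N_e$. Let $\nabla_eF$ be its increment when $N_e$ increases by one. Then

$$\frac{d}{dw}\mathbb EF=\sum_e\mathbb E\nabla_eF,\qquad \mathbb E\|F-\mathbb EF\|^2\le w\sum_e\mathbb E\|\nabla_eF\|^2.$$

**(F2) Concentration** (Boucheron et al., 2013, Theorems 5.6 and 6.10). Let $F$ be $L$-Lipschitz. Then $\mathbb P(F>\mathbb EF+Lx)\le e^{-x^2/2}$ for $x>0$ if its arguments are independent standard Gaussians. The same holds if $F$ is convex and its arguments are independent and lie in $[0,1]$.

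**(F3) Bernstein's maximal inequality** (ibid., Theorem 2.10 and Corollary 2.6). Consider at most $e^H$ sums of the form $\sum_i(\psi_i-\mathbb E\psi_i)$. Suppose that within each sum the terms are independent and $\sum_i\mathbb E|\psi_i|^k\le k!\,v\,w^{k-2}/2$ for all integers $k\ge2$. Then the expected maximum is at most $\sqrt{2vH}+wH$.

**(F4) Grothendieck's inequality.** For vectors $a_i,b_j$ of norm at most one,

$$\sum_{i,j}W_{ij}\langle a_i,b_j\rangle\le2\max_{x_i,y_j\in\{\pm1\}}\sum_{i,j}W_{ij}x_iy_j.$$

**(F5) Assouad's lemma** (Tsybakov, 2009, Theorem 2.12 and Lemma 2.6). Consider laws indexed by $\{\pm1\}^N$ such that neighboring laws have affinity $\int\min\{dP,dP'\}\ge\varrho$. Every estimator of the signs makes at least $N\varrho/2$ errors in expectation at some vertex. Also, the affinity is at least $\frac12e^{-\mathrm{KL}(P,P')}$.

## B Proof of the Main Results

### B.1 Proof of Theorem 3.2

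*Proof.* By transposing, assume $m_1=M$. Put $t=t(\nu)$ and $w=\nu^2/(\alpha^2M)=t/p$. Assumption 3.1 gives $w\ge t\ge\max\{1,\sigma^2/\alpha^2\}$ and $rw\le m/8$.

**Construction.** Let $h$ be the power of two in $[r_1,2r_1)$, so that $h\le M/(4w)$. For $\beta\in(0,1/4]$, let $M_0=h\lfloor(1-\beta)M/h\rfloor$. Then

$$\Big(1-\beta-\frac1{4w}\Big)M\le M_0\le(1-\beta)M.$$

Stacking copies of $r_1$ columns of a Hadamard matrix of order $h$, and scaling, gives $A\in\{\pm\alpha\}^{M_0\times r_1}$ with orthogonal columns. Let $g=\lceil wM/M_0\rceil$ and $g'=\lceil\lambda_0^2/(\alpha^2M)\rceil$. Using $(1-x)^{-1}\le1+2x$ on $[0,1/2]$, we get

$$w\le g\le(1+2\beta)w+\tfrac32\le3w,\qquad g'\le\frac{2\lambda_0^2}{\alpha^2M}\le2w.$$

Thus $r_1g+r_2g'\le m$, and we can form the $M\times m$ matrices

$$\Theta=\begin{pmatrix}A\otimes\mathbf 1_g^\top&0&0\\ B\otimes\mathbf 1_g^\top&B'\otimes\mathbf 1_{g'}^\top&0\end{pmatrix}.$$

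Here $B$ and $B'$ have $M-M_0\ge\beta M$ rows, have $r_1$ and $r_2$ columns respectively, and have entries in $[-\alpha,\alpha]$. Each such $\Theta$ has rank at most $r$. Its top left block gives $\gamma_{r_1}^2(\Theta)\ge gM_0\alpha^2\ge\nu^2$. So $\Theta\in\mathcal M(r_1,r_2,\nu)$.

We let one of $B,B'$ range over the matrices with entries $\pm a$ and set the other to zero. Each of the $N$ signs then controls a cell of $g_0\in\{g,g'\}$ entries of $\Theta$. Estimate a sign by the sign of the average of $\widehat\Theta$ on its cell. A wrong sign costs at least $g_0a^2$ in squared error, so (F5) gives

$$\sup\mathbb E\|\widehat\Theta-\Theta^*\|_F^2\ge Ng_0a^2\varrho/2.\tag{B.1}$$

Neighboring laws agree on the event that the differing cell is never sampled. For $\sigma>0$, their divergence is $2pg_0a^2/\sigma^2$. The smallest affinity $\varrho$ therefore satisfies

$$\varrho\ge\Big(1-\frac{g_0}{Mm}\Big)^n\ge e^{-pg_0-1},\qquad \varrho\ge\tfrac12e^{-2pg_0a^2/\sigma^2}.\tag{B.2}$$

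The first bound uses $g_0\le m$ and $\log(1-x)\ge-x-x^2$ on $[0,1/2]$.

**The exponential term.** Take $\beta=1/(4t)$ and vary $B$ with $a=\alpha$. Then $pg\le t+2$, $g\ge t/p$ and $N\ge r_1M/(4t)$. The right side of (B.1) is at least $r_1\alpha^2Me^{-t-3}/(8p)$.

**The noise term.** For $\sigma>0$, take $\beta=1/4$ and vary $B$ with $a^2=\sigma^2/(pg)\le\sigma^2/t\le\alpha^2$. Then $\varrho\ge e^{-2}/2$, and (B.1) gives $cr_1\sigma^2M/p$. At the vertex supplied by (F5), the number of wrong signs is at most $N$ and has mean at least $N\varrho/2$. It is therefore at least $N\varrho/4$ with probability at least $\varrho/4$. This proves the second assertion of the theorem.

**The small singular values.** For $r_2\ge1$, take $\beta=1/4$ and vary $B'$ with $a=\alpha$. Since $pg'\le2\max\{1,\sigma^2/\alpha^2\}$, one of the bounds in (B.2) gives $\varrho\ge e^{-4}/2$. So (B.1) gives $cr_2\lambda_0^2$.

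Average the three bounds and divide by $m_1m_2$. □

### B.2 Proof of Theorem 3.3

The constants of Section 2.3 satisfy

$$\rho\le1/8,\qquad \lambda\le\eta\mu_0,\qquad 4s\alpha^2M/\mu_0^2\le\eta p.\tag{B.3}$$

We need four lemmas, which are proved in Appendix D. The first controls the pilot.

**Lemma B.1.** There is a $K_1\ge1$, depending only on $\varepsilon$, such that the event $\mathcal E=\{\|\widetilde\Theta-\Theta^*\|_2\le K_1\lambda_0\}$ has probability at least $1-2e^{-2pM}$.

The second bounds the part of $\Theta^*$ that a step cannot fit.

**Lemma B.2.** Let $\Theta$ be any matrix and $\mu>0$. Let $T$ be the tangent space at $\mathcal H_\mu(\Theta)$, and let $\Delta=\Theta^*-\Theta$. Then

$$\|\Pi_{T^\perp}(\Theta^*)\|_F\le\frac{2\|\Delta\|_2\|\Delta\|_F}{\eta^2\mu}+\Big(\sum_{\gamma_i^*<(1+\eta)\mu}\gamma_i^{*2}\Big)^{1/2}.$$

The third is the source of the sharp exponent.

**Lemma B.3.** In the notation of Appendix A, suppose that all rows of $U$ and $V$ have squared norm at most $\ell$, and that $4s\ell\le\eta$. Let the $N_e$ be independent Poisson$(s\ell)$ counts, and put

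$$S=\ell^{-1}\sum_eN_ez_ez_e^\top,\qquad R=\tau(\tau I+S)^{-1}.$$

Then $\mathbb E\langle Z,RZ\rangle\le\frac\rho8\|Z\|^2$ for every fixed $Z\in\operatorname{range}(\mathcal L^*)$.

The fourth combines the previous two.

**Lemma B.4.** Let $\Theta,\Theta^*\in\mathcal K$ and $\mu\ge\mu_0$. A step at level $\mu$ on an independent Poisson window satisfies

$$\mathbb E\|\Theta^+-\Theta^*\|_F^2\le\rho\|\Theta-\Theta^*\|_F^2+2\Lambda\Psi(\mu),$$

where

$$\Psi(\mu)=\sum_{\gamma_i^*<(1+\eta)\mu}\gamma_i^{*2}+\frac{\sigma^2\mu^2}{\alpha^2}\,\#\{i:\gamma_i^*\ge\mu/2\}.$$

*Proof of Theorem 3.3.* Write $\mathcal T_k=\sum_{i>k}\min\{\gamma_i^{*2},\lambda_0^2\}$. Let $\mathcal B_k$ be the expression in braces in (3.1).

**Sample budget and exceptional events.** If any steps are taken, (B.3) shows that their windows have total length

$$\sum_j\frac{s\alpha^2M}{\mu_j^2}\le\frac43\cdot\frac{s\alpha^2M}{\mu_0^2}+\frac{J_{\hat k}\,sp}{t(\nu_{\hat k})}\le(1-2\eta)p.$$

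Together with the pilot window, they fit in $[0,(1-\eta)p]$.

Extend the data to an infinite independent sequence, and consider the procedure run on that sequence without the rule that returns $0$. In a window of length $w$, the entries are then observed independent Poisson$(w)$ numbers of times, and disjoint windows are independent. This procedure differs from the actual one with probability at most

$$\mathbb P\big(\mathrm{Poisson}((1-\eta)n)\ge n\big)\le e^{-\eta^2n/2}.$$

The squared error never exceeds $4\alpha^2Mm$. Put $x=pm$, so that $n\ge x^2$ and $t(\gamma_k^*)\le x$ for all $k$. The event just described and $\mathcal E^c$ together contribute at most

$$\frac{4\alpha^2M}{p}\,x\big(2e^{-2x}+e^{-\eta^2x^2/2}\big)\le C_\varepsilon\frac{\alpha^2M}{p}e^{-x}\le C_\varepsilon\min_k\mathcal B_k.$$

It remains to analyze the extended procedure conditionally on a pilot window in $\mathcal E$. Then $\Theta^*\in\mathcal K$, and all levels and window lengths are fixed.

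**Initialization.** Let $d=\#\{i:\gamma_i^*\ge\lambda\}$. By Weyl's inequality, $\mathcal H_{2\lambda}(\widetilde\Theta)$ has rank at most $d$. Hence $\mathcal H_{2\lambda}(\widetilde\Theta)-\mathcal H_\lambda(\Theta^*)$ has rank at most $2d$, and its spectral norm is at most $4\lambda$. Projection onto $\mathcal K$ cannot increase the distance to $\Theta^*$, so

$$\|\Theta_{\rm init}-\Theta^*\|_F^2\le64d\lambda^2+2\sum_{i>d}\gamma_i^{*2}\le C_\varepsilon\mathcal T_0.\tag{B.4}$$

Note that $\mathcal T_0\le k\lambda_0^2+\mathcal T_k$ for every $k$. If $\sigma>\alpha$, this is at most $\mathcal B_k$ and the proof is complete. Assume from now on that $\sigma\le\alpha$, so that $\lambda_0^2=\alpha^2M/p$.

**Iteration.** For $1\le k\le\tilde r$, Weyl's inequality and (B.3) give $|\gamma_k^*-\gamma_k(\widetilde\Theta)|\le\eta\gamma_k(\widetilde\Theta)$. Consequently

$$\nu_k\ge\mu_0,\qquad(1+\eta)\nu_k\le\gamma_k^*,\qquad\nu_k\ge(1-3\eta)\gamma_k^*.\tag{B.5}$$

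Suppose $\hat k\ge1$. By (B.5), an index $i\le\hat k$ contributes only $\sigma^2\mu_j^2/\alpha^2$ to $\Psi(\mu_j)$. An index $i>\hat k$ contributes at most $8\min\{\gamma_i^{*2},\mu_j^2\}$. Since $\mu_j^2\le C_\varepsilon4^j\lambda_0^2$,

$$\Psi(\mu_j)\le C_\varepsilon4^j\big(\hat k\sigma^2M/p+\mathcal T_{\hat k}\big).$$

Apply Lemma B.4 at each step. The step with index $j$ is followed by $j$ further steps, so its additive term is multiplied by $\rho^j$. Using $\sum_j(4\rho)^j\le2$ and (B.4), we obtain

$$\mathbb E\|\widehat\Theta-\Theta^*\|_F^2\le C_\varepsilon\big[\Phi(\hat k)+\hat k\sigma^2M/p\big],\qquad\Phi(k)=k\lambda_0^2\rho^{J_k}+\mathcal T_k.$$

By (B.4), this also holds when $\hat k=0$.

**Adaptation.** Let $0\le k\le\tilde r$. The first $\tilde r$ singular values of $\Theta^*$ are at least $\lambda_0$, so $\Phi(k)=\mathcal T_0-\lambda_0^2k(1-\rho^{J_k})$. Hence $\Phi(\hat k)\le\Phi(k)$. Also,

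$$\hat k\sigma^2M/p\le k\sigma^2M/p+(\tilde r-k)\lambda_0^2\le k\sigma^2M/p+\mathcal T_k.$$

The conditional risk is therefore at most $C_\varepsilon[\Phi(k)+k\sigma^2M/p]$ for every such $k$.

If $1\le k\le\tilde r$, then (B.5) gives

$$\rho^{J_k}\le\rho^{-1}\exp\big(-(1-7\eta)(1-3\eta)^3t(\gamma_k^*)\big)\le\rho^{-1}e^{-(1-\varepsilon)t(\gamma_k^*)},$$

so the risk is at most $C_\varepsilon\mathcal B_k$.

If $k>\tilde r$, then $\gamma_k^*\le3\mu_0$ and $t(\gamma_k^*)\le C_\varepsilon$. In that case $\mathcal B_k\ge c_\varepsilon(k\lambda_0^2+\mathcal T_k)\ge c_\varepsilon\Phi(0)$, and the same conclusion follows. □

## C Proof of the Results for Specific Examples

*Proof of Corollary 3.4.* The lower bound is Theorem 3.2. For the upper bound, take $k=r_1$ in (3.1). Then $t(\gamma_k^*)\ge t$, and the sum over $i>k$ is at most $r_2(\alpha^2+\sigma^2)M/p$. Divide by $m_1m_2$. □

*Proof of Corollary 3.7.* In (i), the two hypotheses give $\alpha^2e^{-(1-\varepsilon)t}\le\sigma^2$ and $\alpha^2e^{-t}\ge(\alpha/\sigma)^{2\varepsilon}\sigma^2$, respectively. Apply Corollary 3.4. In (ii), since $\alpha^2M/p=\nu^2/t$, that corollary reads

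$$\frac{c\,e^{-t}}t\le\frac{m_1m_2\mathcal R}{r\nu^2}\le\frac{C_\varepsilon e^{-(1-\varepsilon)t}}t.$$

Take logarithms and divide by $t$. Let $t\to\infty$ and then $\varepsilon\to0$. □

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma B.1

*Proof.* Put $b=\max\{\alpha,\sigma\}$, $W=Y-q\Theta^*$ and $\Delta=\widetilde\Theta-\Theta^*$. Optimality of the pilot gives $q\|\Delta\|_\circ\le2\|W\|_\circ$.

The rows and columns of $\Delta$ have norm at most $2\alpha\sqrt M$. If $\|\Delta\|_2\ge2\alpha\sqrt{M/q}$, the leading singular vectors of $\Delta$ therefore have coordinates bounded by $\sqrt q$, and so $\|\Delta\|_2\le\|\Delta\|_\circ$.

Next, apply (F4) after factoring the row norms of $A$ and $B$ out of $\langle W,AB^\top\rangle$. This gives $\|W\|_\circ\le2F$, where

$$F=\max\{u^\top Wv:\ \|u\|_2,\|v\|_2\le1,\ \|u\|_\infty,\|v\|_\infty\le\sqrt q\}.$$

We conclude that

$$\|\Delta\|_2\le\max\{2\alpha\sqrt{M/q},\ 4F/q\}.\tag{D.1}$$

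**The mean of $F$.** Let $u^0$ keep the coordinates of $u$ with $\sqrt M|u_i|\le1$. For $l\ge1$, let $u^l$ keep those with $2^{l-1}<\sqrt M|u_i|\le2^l$. Decompose $v$ in the same way. Then

$$uv^\top=\sum_{l\ge0}\big[u^l(v^{\ge l})^\top+u^{>l}(v^l)^\top\big].$$

Each product $xy^\top$ at level $l$ has factors in the Euclidean unit ball with at most $4^{1-l}M$ nonzero coordinates. Their sup norms are at most $2^l/\sqrt M$ and $\sqrt q$, in one of the two orders. Levels with $4^{1-l}M<1$ vanish.

Fix the supports and the order. The norm constraints then define two symmetric convex bodies. Each has a $1/4$-net, in its own norm, of size at most $9^{\dim}$. The maximum of $x^\top Wy$ over the bodies is at most twice its maximum over the nets. Counting the supports as well, the number of net pairs at level $l$ is at most $e^{H_l}$, with $H_l=C(l+1)4^{-l}M$.

The $Y_{ij}$ are independent, have mean $q\Theta^*_{ij}$, and satisfy $\mathbb E|Y_{ij}|^k\le q\,k!\,(Cb)^k$. So (F3) gives

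$$\mathbb EF\le Cb\sum_{l\ge0}\Big(\sqrt{qH_l}+2^l\sqrt{q/M}\,H_l\Big)\le Cb\sqrt{qM}\sum_{l\ge0}(l+1)2^{-l}\le Cb\sqrt{qM}.$$

**The tail of $F$.** Write $Y_{ij}=\omega_{ij}(\Theta^*_{ij}+\sigma g_{ij})$, with Bernoulli$(q)$ variables $\omega_{ij}$ and standard Gaussians $g_{ij}$. Given $\omega$, the function $F$ is $\sigma$-Lipschitz in $g$. The function $\omega\mapsto\mathbb E_gF$ is convex. It is also $\sqrt2\,b$-Lipschitz, because $F$ is $1$-Lipschitz in $W$ and $\mathbb E(\Theta^*_{ij}+\sigma g_{ij})^2\le2b^2$.

Two applications of (F2) with $x=2\sqrt{pM}$ give $F\le Cb\sqrt{pM}$ with probability at least $1-2e^{-2pM}$. Substitute this into (D.1) and use $q\ge\eta p/2$. □

### D.2 Proof of Lemma B.2

*Proof.* The argument is a variant of the perturbation bound of Wedin (1972). Let $U,V$ be the singular vector matrices of $\mathcal H_\mu(\Theta)$. Put $P=I-UU^\top$, $Q=I-VV^\top$ and $\Theta_<=\Theta-\mathcal H_\mu(\Theta)$. Then $\Theta_<=P\Theta=\Theta Q$ and $\|\Theta_<\|_2\le\mu$.

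Write $\mathcal H_{(1+\eta)\mu}(\Theta^*)=U_1\Gamma V_1^\top$, and let $A=PU_1\Gamma$ and $B=QV_1\Gamma$. Then

$$A=P\Theta^*V_1=P\Delta V_1+\Theta_<B\Gamma^{-1},\qquad B=Q\Delta^\top U_1+\Theta_<^\top A\Gamma^{-1}.$$

In both the spectral and the Frobenius norm, it follows that

$$\max\{\|A\|,\|B\|\}\le\|\Delta\|+\frac{\max\{\|A\|,\|B\|\}}{1+\eta}.$$

This maximum is therefore at most $(1+\eta)\|\Delta\|/\eta$, and

$$\|PU_1\Gamma V_1^\top Q\|_F=\|A\Gamma^{-1}B^\top\|_F\le\frac{(1+\eta)\|\Delta\|_2\|\Delta\|_F}{\eta^2\mu}.$$

The remaining part of $\Theta^*$ contributes at most its Frobenius norm. □

### D.3 Proof of Lemma B.3

*Proof.* We vary the sampling intensity and the ridge parameter together. Let $s_*=16/\eta^3$. For $h\in[s_*,s]$ and $\zeta\in(0,\eta]$, let the counts be Poisson$(h\ell)$. Within this proof, set

$$R=\zeta(\zeta I+S)^{-1},\qquad\delta=RZ,\qquad f(h,\zeta)=\mathbb E\langle Z,RZ\rangle.$$

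Note that $0\preceq R\preceq I$. Define

$$\mathcal D=\ell\sum_e\mathbb E\,\frac{\langle z_e,\delta\rangle^2}{\zeta\ell+\langle z_e,Rz_e\rangle}.$$

The Sherman–Morrison formula gives

$$\nabla_eR=-\frac{Rz_ez_e^\top R}{\zeta\ell+\langle z_e,Rz_e\rangle}.$$

Using (F1), the identity $\zeta\partial_\zeta R=R-R^2$ and the inequality $\|Rz_e\|^2\le\langle z_e,Rz_e\rangle$, respectively, we get

$$\partial_hf=-\mathcal D,\qquad\zeta\partial_\zeta f=f-\mathbb E\|\delta\|^2,\qquad\ell\sum_e\mathbb E\|\nabla_e\delta\|^2\le\mathcal D.\tag{D.2}$$

We will show that $\mathcal D\ge(1-6\eta)\mathbb E\|\delta\|^2$.

**Step 1: the denominator is usually at most about $\ell$.** For any $z$, the quantity $\langle z,Rz\rangle$ is the optimal value of the ridge regression of $z$ on the observed vectors, with penalty $\zeta\ell$. Hence, for all real weights $w_e$,

$$\langle z,Rz\rangle\le\Big\|z-\sum_eN_ew_ez_e\Big\|^2+\ell\sum_eN_ew_e^2.$$

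Fix $e=(i,j)$ and take $z=z_e''$. Give the entry $(k,j)$ the weight $w_k=\langle u_k,u_i\rangle/(h\ell)$, and give weight zero to entries outside column $j$. Then $\langle z_e'',Rz_e''\rangle\le\chi_e$, where

$$\chi_e=\Big\|u_i-\sum_kN_{kj}w_ku_k\Big\|_2^2+\|v_j\|_2^2\sum_kN_{kj}^2w_k^2+\ell\sum_kN_{kj}w_k^2.$$

The vector inside the first norm has mean zero, and $\sum_kw_k^2\le1/(h^2\ell)$. Since $h\ell\le1$, we also have $\mathbb EN_{kj}^2\le2h\ell$. The three terms therefore have means at most $\ell/h$, $2\ell/h$ and $\ell/h$.

Let $E_e''=\{\chi_e>\eta^2\ell\}$. This event depends only on the counts in column $j$. By Markov's inequality, its probability is at most $4/(\eta^2h)\le\eta/4$. Exchanging rows and columns gives an event $E_e'$ that depends only on row $i$, has probability at most $\eta/4$, and outside which $\langle z_e',Rz_e'\rangle\le\eta^2\ell$.

Both $\langle z_e',Rz_e'\rangle$ and $\langle z_e'',Rz_e''\rangle$ are always at most $\ell$. The triangle inequality for the norm induced by $R$ now gives

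$$\zeta\ell+\langle z_e,Rz_e\rangle\le\big(\eta+(1+\eta)^2\big)\ell\le(1+4\eta)\ell\qquad\text{outside }E_e'\cap E_e''.\tag{D.3}$$

**Step 2: the exceptional entries carry little error.** Write $\delta=(A,B)$, with rows $a_i^\top$ and $b_j^\top$, so that $\langle z_e,\delta\rangle=\langle a_i,v_j\rangle+\langle u_i,b_j\rangle$. The operator $S$ preserves $\operatorname{range}(\mathcal L^*)$, so $\delta$ lies in this space. By (A.1), $\|\delta\|^2\le\sum_e\langle z_e,\delta\rangle^2$. Combining this with (D.3),

$$\mathbb E\|\delta\|^2\le(1+4\eta)\mathcal D+2\underbrace{\mathbb E\sum_{i,j}\langle a_i,v_j\rangle^2\mathbf 1_{E_{ij}''}}_{I_1}+2\underbrace{\mathbb E\sum_{i,j}\langle u_i,b_j\rangle^2\mathbf 1_{E_{ij}'}}_{I_2}.\tag{D.4}$$

Let $A^{(j)}$ be the conditional expectation of $A$ given all counts outside column $j$. It is independent of $E_{ij}''$. Therefore

$$I_1\le\frac\eta2\,\mathbb E\sum_{i,j}\langle a_i^{(j)},v_j\rangle^2+2\ell\sum_j\mathbb E\|A-A^{(j)}\|_F^2.$$

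By Jensen's inequality and $\sum_jv_jv_j^\top=I$, the first term is at most $\frac\eta2\mathbb E\|A\|_F^2$. For the second term, apply the variance bound in (F1) to the counts in column $j$, conditionally on the others, and sum over $j$. This yields

$$I_1\le\frac\eta2\,\mathbb E\|A\|_F^2+2h\ell^2\sum_e\mathbb E\|\nabla_eA\|_F^2.$$

The same bound holds for $I_2$ with $B$ in place of $A$. By (D.2) and $4h\ell\le\eta$,

$$2(I_1+I_2)\le\eta\,\mathbb E\|\delta\|^2+\eta\mathcal D.$$

Substituting into (D.4) gives

$$\mathcal D\ge\frac{1-\eta}{1+5\eta}\,\mathbb E\|\delta\|^2\ge\theta\,\mathbb E\|\delta\|^2,\qquad\theta=1-6\eta.$$

**Step 3: integration.** Along the curve $\zeta(h)=\eta e^{-\theta h}$, (D.2) gives

$$\frac d{dh}f(h,\zeta(h))=-\mathcal D-\theta\big(f-\mathbb E\|\delta\|^2\big)\le-\theta f.$$

We have $f\le\|Z\|^2$ at $h=s_*$, and $\zeta(s)=\tau$. Hence

$$f(s,\tau)\le e^{-\theta(s-s_*)}\|Z\|^2\le e^{s_*-\eta s}\rho\|Z\|^2=e^{-1/\eta^3}\rho\|Z\|^2\le\frac\rho8\|Z\|^2.\qquad\square$$

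### D.4 Proof of Lemma B.4

*Proof.* Put $\Delta=\Theta^*-\Theta$. Both matrices lie in $\mathcal K$, so $\|\Delta\|_2\le2\lambda\le\mu/2$. The rank $d$ of $\mathcal H_\mu(\Theta)$ is thus at most $\#\{i:\gamma_i^*\ge\mu/2\}$.

Row $i$ of $\Theta$ has squared norm at least $\mu^2\|u_i\|_2^2$ and at most $\alpha^2M$. So $\|u_i\|_2^2\le\ell$, and likewise $\|v_j\|_2^2\le\ell$. By (B.3), $4s\ell\le\eta$. Hence Lemma B.3 applies.

Let $G=\Pi_{T^\perp}(\Theta^*)$. Since $\Pi_T(\Theta)=\mathcal H_\mu(\Theta)$, we can write

$$\Theta^*=\mathcal H_\mu(\Theta)+\mathcal LZ+G,\qquad\mathcal LZ=\Pi_T(\Delta),\quad Z\in\operatorname{range}(\mathcal L^*).$$

By (A.1), $\|Z\|\le\|\Delta\|_F$. Let $e(i)$ be the entry sampled by observation $i$. The normal equations of (2.2) show that $\widehat Z=(\widehat A,\widehat B)$ satisfies

$$\widehat Z-Z=-RZ+\ell^{-1}(\tau I+S)^{-1}W,\qquad W=\sum_i\big(G_{e(i)}+\xi_i\big)z_{e(i)}.$$

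The compound Poisson sum $W$ has mean $s\ell\,\mathcal L^*G=0$. Using $\|z_e\|^2\le2\ell$ and $\sum_e\|z_e\|^2=d(m_1+m_2)$, we get

$$\mathbb E\|W\|^2=s\ell\sum_e(G_e^2+\sigma^2)\|z_e\|^2\le2s\ell\big(\ell\|G\|_F^2+\sigma^2dM\big).$$

Projection onto $\mathcal K$ cannot increase the error, and $G$ is orthogonal to $T$. By (A.1), the inequality $R^2\preceq R$ and Lemma B.3,

$$\mathbb E\|\Theta^+-\Theta^*\|_F^2\le2\,\mathbb E\|\widehat Z-Z\|^2+\|G\|_F^2\le\frac\rho2\|\Delta\|_F^2+\Lambda\Big(\|G\|_F^2+\frac{\sigma^2\mu^2d}{\alpha^2}\Big).$$

Finally, Lemma B.2 and $\|\Delta\|_2/\mu\le2/K_2$ give

$$\Lambda\|G\|_F^2\le\frac{32\Lambda}{\eta^4K_2^2}\|\Delta\|_F^2+2\Lambda\sum_{\gamma_i^*<(1+\eta)\mu}\gamma_i^{*2}.$$

The first coefficient equals $\rho/2$ by the choice of $K_2$. Combining the last two displays proves the lemma. □
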